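# What a Multi-linear Gaussian Process Learns: A Sharp Sample Threshold for Every Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process with a Kronecker product kernel, fitted by marginal likelihood, has been proposed as the probabilistic equivalent of low-rank tensor regression. We determine what this procedure learns. Its implicit penalty is an explicit invariant $\rho$ of the target tensor, given by a linear program minimized over bases. This invariant equals the size of the Tucker core exactly when the core is semistable in the sense of invariant theory.

Under Gaussian design, for every tensor with side $T$ and ranks within the budget $R$, exact recovery takes of order $\rho+T\min\{R,\sqrt\rho\}$ samples. When $\rho\gg TR$, there is a sharp transition at $(1+o(1))\rho$ samples. We prove a non-asymptotic, two-sided form of this transition that allows noise and approximation error. In the proportional regime, a polynomial-time algorithm reaches the same threshold. The two methods have the same order of sample complexity for matrices, but can differ by a power of $T$ for tensors.

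## 1 Introduction

Multi-way regression problems are commonly handled in one of two ways. Tensor regression constrains the coefficient tensor to have small Tucker ranks. A multi-task Gaussian process (GP) gives each mode its own covariance matrix and learns these matrices by marginal likelihood (Bonilla et al., 2007).

Yu, Li and Liu (2018) asked how the two approaches are related and which is better. They introduced the multi-linear Gaussian process (MLGP) and argued that its log-determinant acts as a surrogate for rank, so that the two methods learn the same structure. They also derived an approximate average-case learning curve for a fixed kernel. This leaves open what happens when the kernel is learned: which tensors are recovered, and from how many samples?

In this paper, we answer that question for each individual tensor under Gaussian design. We identify the complexity measure $\rho$ that the marginal likelihood penalizes. Our main theorem says that, once $N$ is a large multiple of the number of hyper-parameters, MLGP is accurate with $N$ samples if and only if the target is close to a tensor with $\rho$ at most about $N$. We also determine the order of the noiseless sample complexity in all regimes, prove an oracle inequality for arbitrary designs, and give an efficient algorithm for the proportional regime.

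The resulting comparison has three parts. With the same rank budget, MLGP never needs more than a constant multiple of the samples needed by tensor regression. It can need polynomially fewer, because it exploits structure in tensors of full Tucker rank. Without a rank budget, it can need polynomially more than tensor regression at the true rank. So marginal likelihood does not replace rank selection for tensors, although it does for matrices.

## 2 Tensor Regression and Its Gaussian Process Counterpart

### 2.1 Low-Rank Tensor Regression

Fix an order $M\ge2$, a side $T\ge2$ and a rank budget $1\le R\le T$. We identify $(\mathbb R^T)^{\otimes M}$ with $\mathbb R^D$, where $D=T^M$. The norm $\|\cdot\|$ is Euclidean for tensors and vectors, and is the operator norm for linear maps. We observe
$$y=\Phi W+\sigma z\in\mathbb R^N .$$
The design is *Gaussian* if $\Phi$ has independent standard normal entries. Positive constants $c,C$ depend only on $M$, and on $\epsilon$ where it appears.

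Let $r_m(W)$ be the rank of the mode-$m$ unfolding. The *core* of $W$ is $W$ regarded as an element of the tensor product of the column spaces of its unfoldings. Let $\mathcal T_R$ be the set of tensors with all $r_m\le R$. Tensor regression minimizes $\|y-\Phi V\|^2$ over $V\in\mathcal T_R$.

### 2.2 Multi-linear Gaussian Processes

MLGP uses the prior $\mathcal N(0,K)$ with
$$K=K_1\otimes\cdots\otimes K_M,\qquad K_m=U_mU_m^\top,\qquad U_m\in\mathbb R^{T\times R}.$$
The factors are unconstrained, as in the optimization carried out by Yu et al. The choice $R=T$ imposes no rank constraint. Put $\alpha=(\Phi K\Phi^\top+\sigma^2I)^{-1}y$. The posterior mean is $\hat W=K\Phi^\top\alpha$. Up to an additive constant, twice the negative log marginal likelihood is
$$L(K)=\log\det(I+\sigma^{-2}\Phi K\Phi^\top)+y^\top\alpha .$$
The infimum of $L$ need not be attained. A *fit* is any $K$ with $L(K)\le\inf L+1$, together with its posterior mean.

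### 2.3 Connection Between the Two Models

Choose an orthonormal basis $(u_{m,j})_j$ and real weights $h_m(j)$ in each mode. For a cell $i=(i_1,\dots,i_M)$, put
$$u_i=u_{1,i_1}\otimes\cdots\otimes u_{M,i_M},\qquad h(i)=\sum_m h_m(i_m).$$
The operator $H=\sum_i h(i)u_iu_i^\top$ is a *Kronecker sum*: a sum of symmetric operators $H_m$, each acting on one mode.

**Definition 2.1.** The bases and weights *cover* $W$ if $h(i)\ge1$ whenever $\langle W,u_i\rangle\ne0$. The *cost* of the cover is $\sum_i h(i)_+$, where $x_+=\max\{x,0\}$. The *evidence dimension* $\rho(W)$ is the least cost of a cover.

To see where this comes from, give the kernel eigenvalue $\sigma^{2-2h(i)}$ on $u_i$. A cover keeps the prior variance at least one wherever $W$ is nonzero. Each cell then adds about $h(i)_+\log\sigma^{-2}$ to the log-determinant. A Tucker model corresponds to weight one on a box and negative weight elsewhere. Graded weights can be cheaper.

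A core $S$ is *semistable* if $\inf\|(g_1\otimes\cdots\otimes g_M)S\|>0$ over real matrices $g_m$ of determinant one.

**Proposition 2.2.** *Let $W\ne0$.*

*(a) An optimal cover exists, and each set $\{\rho\le s\}$ is a closed cone. Applying linear maps to the modes cannot increase $\rho$.*

*(b) $\rho(W)$ is the maximum of $\operatorname{tr}Q$ over pairs $(Q,V)$ such that $0\preceq Q\preceq I$, $V$ is a limit of tensors $(A_1\otimes\cdots\otimes A_M)W$, and*
$$\operatorname{tr}(QH)=\langle V,HV\rangle\quad\text{for every Kronecker sum }H .$$

*(c) $\max_m r_m(W)^2\le\rho(W)\le\prod_m r_m(W)$. The upper bound is attained if and only if the core is semistable.*

*(d) If $W\in\mathcal T_R$, $\Phi$ is injective and $z$ is fixed, then $\inf L=\rho(W)\log\sigma^{-2}+O(1)$ as $\sigma\to0$.*

The proof is in Appendix A.2. For matrices, (c) gives $\rho=\operatorname{rank}^2$. For $M\ge3$, the Tucker ranks do not determine $\rho$.

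### 2.4 Theoretical Analysis

We begin with an oracle inequality. It holds for every design, including the block-diagonal designs of multi-task learning.

**Proposition 2.3.** *Let $\Phi$ and $W$ be arbitrary, $z\sim\mathcal N(0,I)$, $t>0$ and $\ell=\log(2N+\|\Phi W\|/\sigma)$. With probability at least $1-Ce^{-t}$, every fit satisfies*
$$\|\Phi(\hat W-W)\|^2\le C\inf_{V\in\mathcal T_R}\Big\{\|\Phi(V-W)\|^2+\sigma^2\rho(V)\log\Big(1+\frac{N\|\Phi\|^2\|V\|^2}{\sigma^2}\Big)\Big\}+C\sigma^2(TR\ell+t).$$

The proof is in Appendix A.3. Our main result shows that $\rho$ also gives a lower bound, with the exact leading constant in the sample size. Define the approximation error
$$\delta(s)=\min\{\|W-V\|:\ V\in\mathcal T_R,\ \rho(V)\le s\}.$$

**Theorem 2.4 (learning curve).** *Let $\|W\|=1$ and $\epsilon\in(0,1)$, and let the design be Gaussian with $N\ge CTR$. With probability at least $1-Ce^{-cN}$, the following hold for all $\sigma\in(0,1]$, all $\|z\|\le2\sqrt N$ and all fits.*

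*(i) If $\delta((1-\epsilon)N)\le\sigma$, then $\|\hat W-W\|\le C(1+D/N)\,\sigma^{\epsilon/2}$.*

*(ii) Conversely, $\delta((1+\epsilon)N)\le C\big(\|\hat W-W\|+\sigma\big)^{\epsilon/16}$.*

*Proof outline.* For (i), a cheap cover produces a kernel with small $L$. This forces the eigenvalues of every fit to drop before index $N$. For (ii), we show that an accurate fit has a small eigenvalue just after index $N$. Comparison with a flat kernel then shows that the logarithm of the fitted kernel, suitably rescaled, is a cheap cover of a nearby tensor. Appendix A.4 gives the full proof.

Now take noiseless data $y=\Phi W$, with $0\ne W\in\mathcal T_R$ and Gaussian design. MLGP *recovers* $W$ if $\hat W\to W$ as $\sigma\to0$ for every choice of fits. Let $N_{\rm GP}(W)$ be the least sample size from which recovery always holds almost surely. Let $N_{\rm TR}(W)$ be the least sample size at which $W$ is almost surely the unique solution of tensor regression.

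**Theorem 2.5 (sample complexity).** *Write $\rho=\rho(W)$ and $\mu=\min\{R,\sqrt\rho\}$. Then*
$$c\,(\rho+T\mu)\ \le\ N_{\rm GP}(W)\ \le\ \rho+2MT\mu+2 .$$
*For each $\epsilon\in(0,1)$, moreover, $N_{\rm GP}(W)\ge(1-\epsilon)\rho$ whenever $\rho\ge CTR$. In comparison,*
$$\max\{R^M,TR\}\le N_{\rm TR}(W)\le R^M+MTR .$$

*Proof outline.* The upper bound is a dimension count for the leading eigenspaces of Kronecker kernels. The lower bound $\rho$ comes from Theorem 2.4. For the lower bound $T\mu$, observe that any $aT$ responses can be interpolated by a rank-$a$ matrix placed on two modes. This competitor has evidence dimension at most $a^2$, so it beats the truth when $a$ is a small multiple of $\mu$. Appendix A.5 gives the full proof.

**Corollary 2.6.** *With the same rank budget, $N_{\rm GP}(W)\le CN_{\rm TR}(W)$. If $R^{M-1}/T\to\infty$, then uniformly over nonzero $W\in\mathcal T_R$,*
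$$\frac{N_{\rm GP}(W)}{N_{\rm TR}(W)}=\frac{\rho(W)}{R^M}+o(1).$$

These results concern nearly global minimizers of a non-convex objective. When $N$ is proportional to $D$, the threshold can also be reached efficiently. We count arithmetic operations and allow exact spectral computations.

**Theorem 2.7 (computation).** *Let $M\ge3$, $R=T$, $\|W\|=1$ and $\epsilon\in(0,1)$. Let the design be Gaussian with $\epsilon D\le N\le D$. Suppose $\|z\|\le2\sqrt N$ and $\delta((1-\epsilon)N)\le\sigma\le1$. Given $\Phi,y,\sigma,\epsilon$, an algorithm running in time polynomial in $D$ returns $\tilde W$ such that*
$$\|\tilde W-W\|\le C(\sigma+T^{-1/2})^{c}$$
*with probability at least $1-Ce^{-T^2}$.*

The algorithm learns a Kronecker kernel in $O(\log T)$ multiplicative updates and then runs least squares on its leading eigenspace. It is stated and analyzed in Appendix A.6.

### 2.5 Relation to Other Methods

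Wipf and Rao (2004) related noiseless marginal likelihood with diagonal covariance to sparsity. Xin and Wipf (2015) related it to matrix rank when the covariance has one free factor and one diagonal factor. These are the closest statistical precedents, and we use the same variational form of $L$. Kronecker priors also underlie the algorithms of Sundin et al. (2014). Kim et al. (2016) and Wesel and Batselier (2024) connect tensor models with GPs at the level of priors. We know of no earlier recovery threshold for marginal likelihood with three or more free factors.

Sample bounds of order $R^M+TR$ for rank-constrained recovery are known (Mu et al., 2014), and our bounds on $N_{\rm TR}$ are included only for comparison. For convex regularizers, sharp thresholds are given by the statistical dimension (Amelunxen et al., 2014). Theorem 2.4 gives $\rho$ the corresponding role for MLGP.

Améndola et al. (2021) and Derksen et al. (2022) relate semistability to boundedness of the likelihood for fully observed, noiseless samples. Proposition 2.2(c) is in that spirit, and its proof is a form of the Hilbert–Mumford criterion.

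The closest relative of $\rho$ is the $G$-stable rank of Derksen (2022). It uses the same covering condition, with nonnegative weights and cost $\sum_{m,j}h_m(j)$. Sakabe et al. (2026) prove general minimax formulas over $\mathbb C$ of the kind in Proposition 2.2(b). Our algorithm adapts the geodesic descent used in tensor scaling (Bürgisser et al., 2019) to a tensor seen only through measurements.

## 3 Examples

The table compares MLGP without a rank constraint against tensor regression at the smallest admissible budget. The last three rows have $M=3$.

| Target | Ranks | $\rho$ | $N_{\rm GP}$ with $R=T$ | $N_{\rm TR}$ at the true rank |
|---|---|---|---|---|
| Matrix | $r$ | $r^2$ | $\Theta(Tr)$ | $\Theta(Tr)$ |
| Diagonal | $r=\lfloor\sqrt T\rfloor$ | $r^3$ | $\Theta(T^{7/4})$ | $\Theta(T^{3/2})$ |
| Three slices | $T$ | $\Theta(T^2)$ | $\Theta(T^2)$ | $T^3$ |
| Two blocks | $T$ | $\frac58T^3$ | $(\frac58+o(1))T^3$ | $T^3$ |

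### 3.1 Diagonal Tensors

Let $W=\sum_{j\le r}e_j^{\otimes3}$. In Proposition 2.2(b), take $V=rW$ and let $Q$ project onto the core space. This gives $\rho=r^3$. Leaving the rank to the marginal likelihood therefore costs a factor $T^{1/4}$ in samples when $r=\lfloor\sqrt T\rfloor$.

### 3.2 Sums of Slices

Suppose $W=\sum_mW_m$ with $r_m(W_m)\le a_m$. This is the structure targeted by latent trace norms (Tomioka and Suzuki, 2013). Weights in $\{0,1\}$ give $\rho\le T^{M-1}\sum_m a_m$. The Coppersmith–Winograd tensor
$$\sum_{j=2}^T(e_1\otimes e_j\otimes e_j+e_j\otimes e_1\otimes e_j+e_j\otimes e_j\otimes e_1)$$
has full Tucker ranks, yet $T^2\le\rho\le3T^2$.

### 3.3 A Threshold at Five Eighths

Let $T=2r$, take an orthonormal basis $a_1,\dots,a_r,b_1,\dots,b_r$, and put
$$W=\sum_{j\le r}(b_j\otimes a_j\otimes a_j+a_j\otimes b_j\otimes a_j+a_j\otimes a_j\otimes b_j).$$
Weights $2/3$ on the $a_j$ and $-1/3$ on the $b_j$ give a cover of cost $5r^3$.

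For the lower bound, let $Q$ be diagonal, with entries $1,1,\frac13,0$ on cells containing $0,1,2,3$ of the $b$'s. Let $V=\sqrt{5/3}\,rW$. In every mode, the partial traces of $Q$ and $VV^\top$ are diagonal, with entries $\frac{10}3r^2$ on $a_j$ and $\frac53r^2$ on $b_j$. Hence $\rho=\operatorname{tr}Q=\frac58T^3$.

## 4 Discussion and Conclusion

Fitting a multi-linear kernel amounts to tensor regression with the evidence dimension in place of the Tucker core size. The two measures agree exactly on semistable cores. Under Gaussian design, the evidence dimension determines the order of the sample complexity of every target, and its leading constant when $\rho\gg TR$.

Several questions remain. We treat $\sigma$ as given and have not optimized the exponents in Theorem 2.4. For block-diagonal designs we prove an oracle inequality but no threshold. The algorithm of Theorem 2.7 minimizes a surrogate, and its constants depend poorly on $\epsilon$. Whether gradient descent on $L$ itself reaches the threshold is open.

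## A Supplementary: Proofs

### A.1 Notation and Tools

We use three standard results.

**(T1)** The $\min\{N,q\}$ singular values of an $N\times q$ standard Gaussian matrix lie in $[\,|\sqrt N-\sqrt q|-t,\ \sqrt N+\sqrt q+t\,]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(T2)** Any $n$ polynomials of degree at most $d$ in $p$ variables realize at most $(8ed\max\{1,n/p\})^p$ sign vectors in $\{-,0,+\}^n$. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).

**(T3)** For standard Gaussian $z$, we have $|z^\top Az-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$. This is the Hanson–Wright inequality (Vershynin, 2018).

For a kernel $K$, choose orthonormal eigenframes $O_m\in\mathbb R^{T\times R}$ of its factors, with eigenvalues in decreasing order. Order the $R^M$ product eigenvectors by decreasing eigenvalue $k_1\ge k_2\ge\cdots$, breaking ties lexicographically. Put $k_j=0$ for $j>R^M$. Let $P_q$ project onto the first $\min\{q,R^M\}$ of them. Their cells form a *down-set*, meaning a set closed under decreasing any coordinate.

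Write $\|V\|_K^2=V^\top K^+V$ on the range of $K$, and $\infty$ elsewhere. Completing the square gives
$$y^\top\alpha=\min_V\big\{\sigma^{-2}\|y-\Phi V\|^2+\|V\|_K^2\big\},\tag{1}$$
with minimizer $\hat W$. Consequently $L(2K)\le L(K)+N\log2-\frac12\|\hat W\|_K^2$. Every fit therefore satisfies
$$\|\hat W\|_K^2\le4N,\qquad\|(I-P_q)\hat W\|^2\le4Nk_q,\qquad\|y-\Phi\hat W\|^2\le\sigma^2L(K).\tag{2}$$

In limits as $\sigma\to0$, the terms $O(1)$ and $c_0>0$ may depend on the fixed data and on the sequence considered.

### A.2 Proof for Proposition 2.2

**Part (a).** For a given support, the least cost is the value of a feasible linear program that is bounded below. There are finitely many supports, so the minimum is attained. Scaling $W$ does not enlarge its support.

Suppose $W_n\to W$ and $\rho(W_n)\le s$. Pass to a subsequence along which the optimal bases converge. For large $n$, the support of $W$ in the limit bases is contained in the support of $W_n$ in its own bases. The weights of $W_n$, placed on the limit bases, then cover $W$. This proves closedness.

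Let a linear map $A$ act on mode $m$. Sort that mode by decreasing weight and apply Gram–Schmidt to $Au_{m,1},Au_{m,2},\dots$, discarding dependent vectors. Each surviving vector keeps its weight. Complete the basis using weights so negative that they add no cost. Each $Au_{m,j}$ is a combination of new vectors of weight at least $h_m(j)$. We obtain a cover of the image whose cost is no larger.

In particular, a tensor and its core have the same evidence dimension. The remaining parts use two lemmas.

**Lemma A.1.** *For $V\in\mathcal T_R$ and $b>0$, some kernel satisfies*
$$L(K)\le\sigma^{-2}\|y-\Phi V\|^2+\rho(V)\log\lambda+2bN,\qquad\lambda=1+\frac{\|\Phi\|^2\|V\|^2}{b^2N\sigma^2}.$$

*Proof.* For $V=0$ take $K=0$. Otherwise let $H$ be an optimal cover on the core space, with eigenvalues $h_{(1)}\ge h_{(2)}\ge\cdots$. Put $K=\frac{\|V\|^2}{bN}\lambda^{H-I}$ on that space and zero on its complement. This is an admissible Kronecker kernel, and $\|V\|_K^2\le bN$.

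The $j$th nonzero eigenvalue of $\sigma^{-2}\Phi K\Phi^\top$ is at most $b\lambda^{h_{(j)}}$, and there are at most $N$ of them. Now use (1) and $\log(1+b\lambda^h)\le h_+\log\lambda+b$. ∎

**Lemma A.2.** *Consider a sequence of Kronecker kernels and tensors with $\sigma\to0$, $V\to W$ and $\|V\|_K=O(1)$. For fixed $N$,*
$$\sum_{j\le N}\log(1+k_j/\sigma^2)\ge\min\{N,\rho(W)\}\log\sigma^{-2}-O(1).$$

*Proof.* It suffices to treat subsequences along which the eigenbases of the factors converge. Let $k(i)$ be the eigenvalue of cell $i$. Since $\langle V,u_i\rangle^2\le k(i)\|V\|_K^2$, eventually $k(i)\ge c_0>\sigma^2$ on the support of $W$ in the limit bases.

Put $\kappa=\max\{k_N,\sigma^2\}$. If $\kappa\ge c_0$, the sum is at least $N\log(c_0/\sigma^2)$. Otherwise the weights $\log(k(i)/\kappa)/\log(c_0/\kappa)$ cover $W$ in the limit bases. Here zero eigenvalues of a factor receive sufficiently negative weights. Only the first $N$ cells can have positive weight. Therefore
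$$\sum_{j\le N}\log\Big(1+\frac{k_j}{\sigma^2}\Big)\ge\sum_{j\le N}\Big(\log\frac{k_j}\kappa\Big)_++N\log\frac\kappa{\sigma^2}\ge\rho(W)\log\frac{c_0}\kappa+N\log\frac\kappa{\sigma^2}.$$
Both logarithms on the right are nonnegative, and they sum to $\log(c_0/\sigma^2)$. ∎

**Part (b).** Given $(Q,V)$, let $H$ be an optimal cover of $V$. By (a),
$$\rho(W)\ge\rho(V)=\operatorname{tr}H_+\ge\operatorname{tr}(QH)=\langle V,HV\rangle\ge\|V\|^2=\operatorname{tr}Q .$$

For the reverse inequality, define for invertible $g=\bigotimes_m g_m$
$$f_{W,s}(g)=\log\|g^{-1}W\|^2+s^{-1}\log\det(I+gg^\top).$$
Put $W_g=g^{-1}W/\|g^{-1}W\|$ and $Q_g=g^\top(I+gg^\top)^{-1}g$, so that $0\preceq Q_g\preceq I$. For a Kronecker sum $H$, the function $\phi(\eta)=f_{W,s}(ge^{\eta H/2})$ satisfies
$$\phi'(0)=s^{-1}\operatorname{tr}(Q_gH)-\langle W_g,HW_g\rangle,\qquad\phi''\le(1+D/s)\|H\|^2.\tag{3}$$
Indeed, the second derivative of the first term is a variance of eigenvalues of $H$. That of the log-determinant is $\operatorname{tr}(QH^2)-\operatorname{tr}(QHQH)$, with $Q$ evaluated at the current point.

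Take $s=\rho(W)$. Then $f_{W,s}$ is bounded below. Otherwise $\sigma:=\|g^{-1}W\|\to0$ along a sequence with $f_{W,s}\to-\infty$, contradicting Lemma A.2 for $K=\sigma^2gg^\top$ and $N=D$. By (3), $\phi'(0)\to0$ for every $H$ along a minimizing sequence. Any limit point of $(Q_g,\sqrt s\,W_g)$ is an admissible pair with trace $s$.

**Part (c).** Put $r=r_1(W)$. A linear map on the first mode takes $W$ to $V=\sqrt r\sum_{j\le r}e_j\otimes v_j$ with orthonormal $v_j$. Let $Q$ project onto the span of all $e_j\otimes v_l$ with $j,l\le r$. This pair is admissible in (b), so $\rho\ge r^2$. The other modes are identical. The cover $H=I$ on the core space gives $\rho\le n:=\prod_m r_m$.

Suppose a cover $H$ of the core $S$ costs less than $n$. Then $\bar h=\operatorname{tr}H/n<1$, so $e^{-t(H-\bar hI)}S\to0$ as $t\to\infty$. These operators are Kronecker products of matrices of determinant one, so $S$ is not semistable.

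Conversely, suppose $gS\to0$ along a sequence of such products. Write $g^\top g=e^{-A}$ with $A$ a traceless Kronecker sum, and pass to convergent eigenbases. The eigenvalues $a(i)$ of $A$ tend to infinity on the support of $S$ in the limit bases. Fix a term for which they are at least one there. For small $\eta>0$, the weights $1-\eta+\eta a(i)$ are nonnegative and cover $S$. Their cost is $(1-\eta)n$.

**Part (d).** Lemma A.1 gives the upper bound. By (2) and injectivity, fits then satisfy $\hat W\to W$. The $j$th eigenvalue of $\Phi K\Phi^\top$ is at least $c_0k_j$, and $N\ge D\ge\rho(W)$. Lemma A.2 gives the lower bound. ∎

### A.3 Proof for Proposition 2.3

Rescale so that $\sigma=1$. Put $w=\Phi W$, $G=\Phi K\Phi^\top$ and $A=G(I+G)^{-1}$. Then $\Phi\hat W=Ay$ and $L=\|z\|^2+F(A)+Z(A)$, where
$$F(A)=w^\top(I-A)w-\log\det(I-A)-\operatorname{tr}A,$$
$$Z(A)=2z^\top(I-A)w-(z^\top Az-\operatorname{tr}A).$$
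Since $0\preceq A\prec I$, we have $F(A)\ge v(A):=\|(I-A)w\|^2+\frac12\|A\|_F^2$. For fixed $A$, the Gaussian tail bound and (T3) give, with probability at least $1-Ce^{-x}$,
$$|Z(A)|\le\tfrac12v(A)+Cx,\qquad\|Ay-w\|^2\le Cv(A)+Cx.\tag{4}$$

We make this uniform with a net. Each entry of $A$ is a ratio of polynomials of degree at most $2MN$ in the $MTR$ entries of the $U_m$, with positive denominator $\det(I+G)$. Put $\eta=(N+\|w\|^2)^{-1}$ and compare every entry with a grid of mesh $\eta/N$ in $[-1,1]$. By (T2), the matrices $A$ have an $\eta$-net in operator norm of size $e^{CTR\ell}$.

The functions $Z$, $v$ and $\|Ay-w\|^2$ are Lipschitz with constant $C(N+\|w\|^2+\|z\|^2)$. Also $\|z\|^2\le C(N+t)$ with probability at least $1-2e^{-t}$. Thus, with probability at least $1-Ce^{-t}$, (4) holds for all kernels with $x=C(TR\ell+t)$.

A fit then satisfies $F(\hat A)\le3\inf F+Cx$, so $\|\hat Ay-w\|^2\le C\inf F+Cx$. Finally, $F(A)$ is at most the value of $L(K)$ for the data $y=w$. Apply Lemma A.1 with $b=1/N$. ∎

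### A.4 Proof of Theorem 2.4

Put $\gamma=\epsilon/8$, $q_-=\lfloor(1-\gamma)N\rfloor$, $q_+=\lceil(1+\gamma)N\rceil$ and $P_\pm=P_{q_\pm}$.

**Lemma A.3.** *If $N\ge CTR$, then with probability at least $1-Ce^{-cN}$, every kernel satisfies*
$$\|\Phi V\|\ge c\sqrt N\|V\|\quad\text{for all }V\in\operatorname{range}P_-+\mathbb RW.\tag{5}$$
*If $k_{q_+}>0$, it also satisfies*
$$\|P_+\Phi^\top a-tK^+P_+W\|\ge c\sqrt N\|a\|\quad\text{for all }a\in\mathbb R^N,\ t\in\mathbb R.\tag{6}$$

*Proof. Nets for directions.* The directions $F/\|F\|$ of a polynomial map of degree $d$ in $p$ variables have an $\eta$-net of size $(Cd/\eta)^{2p}$, for $\eta\le1$. We use Dudley's random separation argument. Take $n\ge2$ directions at mutual distance at least $\eta$. A Gaussian hyperplane separates any pair with probability at least $\eta/\pi$. Hence some $\lceil2\pi\eta^{-1}\log n\rceil$ hyperplanes separate all pairs. By (T2), $x=n^{1/p}$ satisfies
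$$x\le8ed(1+2\pi\eta^{-1}\log x)\le Cd\sqrt x/\eta,$$
which proves the claim.

*Nets for projections.* Consider the projections $P_-+vv^\top$, with $v$ the direction of $(I-P_-)W$. When $k_{q_+}>0$, consider also $P_+-vv^\top$, with $v$ the direction of $K^+P_+W$. Put $v=0$ if the relevant vector vanishes. All these projections have rank at most $2N$, differing from $N$ by at least $\gamma N/2$.

By (T2), the cells have at most $(CR^{2M})^{MR}\le e^{CR^2}$ possible orderings. For a fixed ordering, $P_\pm$ is Lipschitz in the frames $O_m$ in operator norm. Each frame has an $\eta$-net of size $(3/\eta)^{TR}$. The two vectors defining $v$ are polynomials of degree at most $3M$ in the frames and the reciprocals of the nonzero factor eigenvalues. The whole family of projections therefore has $\eta$-nets of size $(2/\eta)^{CTR}$, which we may take inside the family.

*Chaining.* Take nets at scales $\eta2^{-j}$ for $j\ge0$, where $\eta$ is a small multiple of $\gamma$. By (T1) and a union bound, the first $\min\{N,\operatorname{rank}P\}$ singular values of $\Phi P$ are at least $\gamma\sqrt N/10$ on the coarsest net.

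A difference of two projections has rank at most $4N$. So (T1) also gives
$$\|\Phi(P-P')\|\le(3+\sqrt{j+1})\sqrt N\,\|P-P'\|$$
for all pairs from levels $j$ and $j+1$, and all $j$. For $N\ge CTR$, the failure probabilities sum to at most $Ce^{-cN}$.

Summing along a chain, each $\Phi P$ is within $C\eta\sqrt N$ of $\Phi P'$ for some $P'$ in the coarsest net with $\|P-P'\|\le\eta$. These projections have equal rank. Thus the singular value bound holds throughout the family with $\gamma/20$ in place of $\gamma/10$. This gives (5) and (6). ∎

We work on this event. Let $\lambda_j$ be the decreasing eigenvalues of $\Phi K\Phi^\top$. Since $K\succeq k_jP_j$, inequalities (5) and (6) give
$$\lambda_j\ge cNk_j\quad(j\le q_-),\qquad\lambda_N\ge cNk_{q_+}.\tag{7}$$

Put $\Delta=1+D/N$ and $s=(1-\epsilon)N$. Fix $V$ attaining $\delta(s)$. It is a nearest point in a cone, so $\|V\|\le1$. By (T1), we may also assume
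$$\|\Phi\|^2\le CN\Delta,\qquad\|\Phi W\|\le2\sqrt N,\qquad\|\Phi(W-V)\|\le2\sqrt N\,\delta(s).$$
If $R^M\ge q_+$, fix a Kronecker projection with factors of rank $R$, and divide it by $R^M$ to obtain a kernel $K_0$. By (T1), we may assume $cI\preceq\Phi K_0\Phi^\top\preceq CI$.

**Part (i).** Lemma A.1 with $b=1$ shows that every fit has
$$L(K)\le s\log(\Delta/\sigma^2)+CN.$$
By (7), $L(K)\ge q_-\log(1+cNk_{q_-}/\sigma^2)$. Since $s/q_-\le1-\epsilon/2$, it follows that $Nk_{q_-}\le C\Delta\sigma^\epsilon$. Now (2) gives
$$\|(I-P_-)\hat W\|^2\le C\Delta\sigma^\epsilon,\qquad\|y-\Phi\hat W\|^2\le CN\Delta\sigma^\epsilon.$$
By (5),
$$c\sqrt N\|P_-\hat W-W\|\le\|\Phi\|\,\|(I-P_-)\hat W\|+\|y-\Phi\hat W\|+2\sigma\sqrt N .$$
Together these bounds prove (i).

**Part (ii).** Put $\omega=\|\hat W-W\|$ and $\kappa=Nk_{q_+}$. Since $\delta\le1$, we may assume that $\omega+\sigma$ is below a small constant. If $\kappa=0$, then $\rho(\hat W)\le\operatorname{rank}K\le(1+\epsilon)N$ and we are done. Assume $\kappa>0$.

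*Step 1: an accurate fit has $\kappa\le C(\omega+\sigma)$.* If $\lambda_N\le\sigma^2$, this follows from (7). Otherwise, halving $K$ lowers the log-determinant by at least $N\log(4/3)$ and at most doubles $y^\top\alpha$. As $K$ is a fit,
$$y^\top\alpha\ge N\log(4/3)-1\ge N/4.$$
Since $\|y\|\le4\sqrt N$, we get $\|\alpha\|\ge\sqrt N/16$. The identity $\hat W=K\Phi^\top\alpha$ implies
$$P_+\Phi^\top\alpha-K^+P_+W=K^+P_+(\hat W-W).$$
By (6), the left side has norm at least $cN$. The right side has norm at most $N\omega/\kappa$. Hence $\kappa\le C\omega$.

*Step 2: the logarithm of the fit has small cost.* Put $t=\log(1/\kappa)$, which is large by Step 1, and $b_j=\log(Nk_j/\kappa)$. Comparison with $K_0$ gives $L(K)\le N\log\sigma^{-2}+CN$, and hence $\sum_j\log\lambda_j\le CN$. By (7),
$$\sum_{j\le q_-}b_j\le N(t+C).$$
The $b_j$ decrease and $b_{q_+}=0$. Therefore
$$\sum_j\frac{(b_j)_+}{(1-\gamma)t}\le\frac{q_+}{q_-}\cdot\frac{1+C/t}{1-\gamma}\,N\le(1+\epsilon)N.\tag{8}$$
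The last inequality holds for large $N$ and $t$, because $(1+\gamma)/(1-\gamma)^2\le1+\epsilon/2$.

*Step 3: it covers a nearby tensor.* Let $V'$ be the projection of $\hat W$ onto the eigenvectors with $Nk_j\ge\kappa^\gamma$. By (2), $\|\hat W-V'\|^2\le4\kappa^\gamma$. On the range of $K$, the weights $b_j/((1-\gamma)t)$ are additive over modes. They are at least one on the support of $V'$. So (8) gives $\rho(V')\le(1+\epsilon)N$. Since $V'\in\mathcal T_R$,
$$\delta((1+\epsilon)N)\le\omega+2\kappa^{\gamma/2}\le C(\omega+\sigma)^{\epsilon/16}.\qquad∎$$

### A.5 Proof of Theorem 2.5

If a semialgebraic set has dimension less than $N$, then almost surely $\ker\Phi$ contains none of its nonzero points. Indeed, each such point imposes $N$ independent linear conditions on $\Phi$, so the exceptional designs have dimension less than $ND$.

**Upper bound.** Put $q=\lfloor\rho\rfloor+1\le2\rho$. Let $\Sigma$ consist of the tensors supported, in some orthonormal frames, on a down-set of at most $q$ cells in $\{1,\dots,R\}^M$. This is a closed semialgebraic cone containing the range of every $P_q$.

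An unfolding of $V\in\Sigma$ is supported on nested rows, of lengths $n_1\ge n_2\ge\cdots$. Its rank $r$ is at most $j-1+n_j$ for each $j$. Thus $q\ge r(r+1)/2$, and so $r\le2\mu$.

Apply the Gram–Schmidt construction of A.2 to the projections onto the column spaces of the unfoldings. It expresses $V$ using at most $2\mu$ vectors per mode and at most $q$ coefficients. Hence $\dim\Sigma\le q+2MT\mu$.

Let $N>\dim\Sigma$. Almost surely, $\ker\Phi$ contains no nonzero point of $\Sigma$ or of $\Sigma-W$. By compactness, $\|\Phi V\|\ge c_0\|V\|$ on $\Sigma$. Lemma A.1 then gives, for every fit,
$$q\log(1+c_0^2k_q/\sigma^2)\le L(K)\le\rho\log\sigma^{-2}+O(1).$$
As $q>\rho$, we have $k_q\to0$. By (2), $\hat W-P_q\hat W\to0$ and $\Phi\hat W\to y$. Thus $P_q\hat W$ is bounded, and each of its limit points lies in $\Sigma$ and solves $\Phi V=y$. Such a point must be $W$.

**Lower bound $(1-\epsilon)\rho$.** Normalize $\|W\|=1$, suppose $\rho\ge CTR$, and take $N=\lfloor(1-\epsilon)\rho\rfloor$. Then $(1+\epsilon)N<\rho$, so $\delta((1+\epsilon)N)>0$ by closedness. Theorem 2.4(ii) excludes recovery with probability at least $1-Ce^{-cN}>0$.

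**Lower bound $T$.** Take $N=T-1$. Almost surely, infinitely many tensors $V=v\otimes e_1\otimes\cdots\otimes e_1$ solve $\Phi V=y$. Choose one different from $W$.

For any kernel, put $x=y^\top(\Phi K\Phi^\top+\sigma^2I)y/\|y\|^2$. Then
$$L(K)\ge\log(x/\sigma^2)+\|y\|^2/x\ge\log(\|y\|^2/\sigma^2)+1.$$
The kernel $VV^\top$ attains this bound up to $o(1)$. It is therefore a fit for small $\sigma$, and its posterior mean tends to $V$. Hence $N_{\rm GP}\ge T$.

**Lower bound $cT\mu$.** Put $a=\lfloor\mu/3\rfloor$. If $a<4M$, the previous bound suffices. Otherwise take $N=aT$. Almost surely, some $V\in\mathbb R^T\otimes\mathbb R^a\otimes e_1\otimes\cdots\otimes e_1$ solves $\Phi V=y$. It lies in $\mathcal T_R$ and has $\rho(V)\le a^2$. So every fit satisfies
$$L(K)\le a^2\log\sigma^{-2}+O(1).\tag{9}$$

For $j\le N$, the orthonormal $j$-tuples of rank-one tensors form a compact semialgebraic set of dimension at most $MTj$. For a fixed tuple and $l<j/2$, the designs of rank at most $l$ on its span have codimension
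$$(N-l)(j-l)>Nj/4\ge MTj.$$
Almost surely, then, $\Phi$ has rank at least $j/2$ on every such span. By compactness, the $l$th eigenvalue of $\Phi K\Phi^\top$ is at least $c_0k_{2l-1}$ whenever $2l-1\le N$. Hence
$$L(K)\ge\tfrac12\sum_{j\le N}\log(1+k_j/\sigma^2)-O(1).$$

If any sequence of fits converged to $W$, then (9) and Lemma A.2 would give $\min\{N,\rho\}\le2a^2$. This is false, since $a\le T/3$ and $a\le\sqrt\rho/3$. Thus $N_{\rm GP}>aT\ge T\mu/6$.

To combine the lower bounds, take $\epsilon=1/2$. Either $\rho\ge CTR$ and the first bound applies, or $\rho<CTR\le CT^2$. In the second case $\rho$ is at most a constant multiple of $T\mu$.

**Tensor regression.** The bound $\dim\mathcal T_R\le R^M+MR(T-R)$ gives the upper bound on $N_{\rm TR}$. The target lies in a linear subspace of $\mathcal T_R$ of dimension $R^M$, so uniqueness requires $N\ge R^M$. If $N<TR$, there are almost surely infinitely many solutions in $\mathbb R^T\otimes\mathbb R^R\otimes e_1\otimes\cdots\otimes e_1$. ∎

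### A.6 Proof of Theorem 2.7

We first show that nearly optimal covers can have weights bounded independently of $T$.

**Lemma A.4.** *For $\xi\in(0,1)$ there is $B=B(M,\xi)$ such that every tensor $V$ has a cover with all $|h_m(j)|\le B$ and cost at most $\rho(V)+\xi D$.*

*Proof.* Sort an optimal cover decreasingly in each mode. Put $\beta=\xi/M$ and $l=\lceil\beta T\rceil$. If $\sum_mh_m(l)<1$, every cell in the support has an index below $l$. The weights $\mathbf 1\{j<l\}$ then cover $V$ at cost at most $\xi D$.

Otherwise, shift the modes by constants summing to zero so that every $h_m(l)$ is positive. Counting cells whose other indices are at most $l$ gives
$$l^{M-1}\sum_jh_m(j)_+\le\rho(V)\le D.$$
Let $n(u)$ count the pairs $(m,j)$ with $h_m(j)>u$. Then $\int_0^\infty n(u)\,du\le M\beta^{1-M}T$. Since $\int_1^\infty du/u$ diverges, some $u\ge1$, bounded in terms of $M$ and $\xi$, has $u\,n(u)\le\xi T/M^3$.

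Clip all weights to $[-Mu,M^2u]$. A cell with a coordinate clipped from above has weight at least $Mu\ge1$. The weights of other cells do not decrease. So we still have a cover.

The cost can increase only on cells with a coordinate clipped from below. Such a cell has positive weight only if another coordinate has weight above $u$. There are at most $n(u)T^{M-1}$ of these cells, each of weight at most $M^3u$. The increase is at most $\xi D$. ∎

**Algorithm.** Put $s=\lfloor(1-\epsilon/2)N\rfloor$, $\zeta=\sigma+T^{-1/2}$ and $B=B(M,\epsilon^2/8)$. Let $\eta>0$ be a small constant. If $\zeta$ exceeds a small constant, return zero, which satisfies the theorem. Otherwise proceed as follows.

1. Take two disjoint batches $(\Phi_a,y_a)$ of $n=\lfloor N/2\rfloor$ observations. Put $Y_a=\Phi_a^\top y_a/n$ for $a=1,2$, and set $g=I$.
2. Repeat the following $\lfloor\log(1/\zeta)/(4\eta MB)\rfloor$ times. Among Kronecker sums with all $\|H_m\|\le B$, minimize
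$$\frac{\operatorname{tr}(Q_gH)}s-\frac{\langle g^{-1}Y_1,Hg^{-1}Y_2\rangle}{\langle g^{-1}Y_1,g^{-1}Y_2\rangle},\tag{10}$$
and replace $g$ by $ge^{\eta H/2}$.
3. Return the least squares estimate on the range of $P_s$ for the kernel $K=gg^\top$.

The objective (10) is linear in the $H_m$, so one eigendecomposition per mode minimizes it.

**Accuracy of the derivative.** Let $V$ attain $\delta((1-\epsilon)N)$. With probability at least $1-Ce^{-T^2}$, all Kronecker products $A$ satisfy
$$|\langle Y_1,AY_2\rangle-\langle V,AV\rangle|\le C\zeta\|A\|.\tag{11}$$

To prove this, put $Y_a^0=\Phi_a^\top\Phi_aW/n$. By (T1), we may assume $\|\Phi\|\le C\sqrt N$. Then $\|Y_a^0\|\le C$ and $\|Y_a-Y_a^0\|\le C\sigma$. For fixed $u$ and $x\le n$, (T3) gives
$$|\langle u,Y_a^0-W\rangle|\le C\|u\|\sqrt{x/n}$$
with probability at least $1-2e^{-x}$. Apply this to the first batch with $u=AY_2^0$, conditionally on the second. Apply it to the second batch with $u=A^\top W$.

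Take $x=CT^2$ and a union bound over $1/(2M)$-nets of the unit operator balls of the factors of $A$. Multilinearity extends the bound to all $A$ at the cost of a factor two. Since $M\ge3$, we have $\sqrt{x/n}\le CT^{-1/2}$. Finally $\|W-V\|\le\sigma$, which gives (11).

Throughout the iteration, $\|g\|^2\|g^{-1}\|^2\le\zeta^{-1/2}$. The operator $g^{-\top}Hg^{-1}$ is a sum of $M$ Kronecker products, and $\|g^{-1}V\|\ge1/(2\|g\|)$. So (10) differs from the derivative (3) of $f=f_{V,s}$ by at most $C\sqrt\zeta\le\epsilon/16$, uniformly in $H$.

**Descent.** By Proposition 2.2(a), $\rho(g^{-1}V)\le(1-\epsilon)N$. Lemma A.4 supplies an admissible $H$ covering $g^{-1}V$ at cost at most $(1-7\epsilon/8)N$. Its derivative (3) is at most
$$\operatorname{tr}H_+/s-1\le-\epsilon/4.$$
The direction chosen by the algorithm therefore has derivative at most $-\epsilon/8$.

Since $D/s\le C$, the second derivative in (3) is bounded by a constant. For small $\eta$, every step lowers $f$ by at least $\eta\epsilon/16$. Initially $f\le C$, so finally $e^f\le C\zeta^c$. For the final kernel,
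$$\|(I-P_s)V\|^2\le k_s\|g^{-1}V\|^2\le e^{f(g)}\le C\zeta^c .$$

**Least squares.** We have $s\le q_-$, and $N\ge CT^2$ because $\zeta$ is small. Inequality (5) holds for all kernels, including the one just learned. Hence
$$\|\tilde W-P_sW\|\le CN^{-1/2}\|y-\Phi P_sW\|\le C\big(\|(I-P_s)V\|+\sigma\big).$$
Together with $\|(I-P_s)W\|\le\|(I-P_s)V\|+\sigma$, this proves the theorem. ∎
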